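# Biharmonic Distance and Sparse Cuts: Optimal Bounds for One Cut and a Matching Converse for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Black, Lin, Wong and Nayyeri proved that every edge $e$ of an unweighted graph of maximum degree $d$ lies in a cut whose isoperimetric ratio $\theta$ satisfies $B_e^2=O(d\theta^{-2})$, where $B_e$ is the biharmonic distance. We improve this to $B_e^2=O(\theta^{-2}+\theta^{-3}\ln(1+d\theta))$ and show that the new bound is optimal for all $d$ and $\theta$. We then remove both the degree and the square by allowing many cuts that share the resistance of the edges. In every weighted graph, the inverse ratios of such a family can account for $\sum_e w_eB_e^2$ up to a factor $2\ln n$, which has the optimal order. They can account for each term of this sum separately up to a factor $O(\log^2n)$. Finally, we give optimal one-cut bounds for the $k$-harmonic distance of an edge for every $k>1$.

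## 1 Introduction

Clustering methods often look for the bottlenecks of a graph by scoring its edges and removing those with the highest scores. A score suits this purpose if bottlenecks produce high scores and high scores come from bottlenecks. We study how closely this holds for the ***biharmonic distance*** (Lipman et al., 2010),
$$B_{st}=\sqrt{(1_s-1_t)^T(L^+)^2(1_s-1_t)},$$
where $L^+$ is the pseudoinverse of the graph Laplacian.

Bottlenecks are measured by the ***isoperimetric ratio***
$$\Theta(S)=\frac{n\,|\partial S|}{|S|\,|V\setminus S|},$$
where $\partial S$ is the set of edges leaving $S$. Black, Lin, Wong and Nayyeri (2024) related the two quantities in both directions.

**Theorem 1.1** (Black et al., 2024, Theorems 5.3 and 5.4). *Let $G$ be a connected unweighted graph with maximum degree $d$.*

1. *Every cut $S$ satisfies $\sum_{e\in\partial S}B_e^2\ge\Theta(S)^{-1}$. Hence some $e\in\partial S$ has $B_e^2\ge\Theta(S)^{-1}/|\partial S|$.*
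2. *For every edge $e$, there is a cut $S$ with $e\in\partial S$ and $B_e^2=O(d\,\Theta(S)^{-2})$.*

The two directions differ by a factor $d$, by a square, and by a factor $|\partial S|$. We determine the best possible form of the second direction, and we show that all three losses can be traded for logarithms when cuts are considered together. Informally:

> *Up to logarithmic factors, squared biharmonic distance counts the cuts that fit side by side in a graph, each weighted by its inverse sparsity.*

### 1.1 Contributions

In the table, $\theta=\Theta(S)$ for a cut $S$ separating the two vertices in question.

| | Black et al. (2024) | This paper |
|---|---|---|
| Every edge, one cut | $B_e^2=O(d\theta^{-2})$ | $O(\theta^{-2}+\theta^{-3}\ln(1+d\theta))$, tight |
| Every pair, one cut | $B_{st}^2=O(dR_{st}\theta^{-2})$ | $O(\theta^{-2}+\theta^{-3}\ln(1+d\theta R_{st}))$ |
| 99% of edges, one cut each | – | $B_e^2=O(\log^2n)\,\theta^{-1}/\lvert\partial S\rvert$ |
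| Every edge, its share of a packing | – | $w_eB_e^2=O(\log^2n)\sum_i\Theta_i^{-1}$ |
| Sum over edges, a whole packing | – | $\sum_ew_eB_e^2\le2\ln n\sum_i\Theta_i^{-1}$, tight order |

**A Single Cut.** We replace the linear dependence on the degree in Theorem 1.1 by a logarithmic one (Theorem 3.1). Up to a constant, the new bound is never larger than the old one, and it is asymptotically smaller whenever $d\theta\to\infty$. It is optimal throughout the parameter range (Theorem 3.2).

**Packings of Cuts.** No single cut can give the exponent $-1$ for every edge. We obtain this exponent with packings of cuts, in all weighted graphs and with no dependence on degrees or on the range of the weights (Theorems 4.2 and 4.3). As a consequence, for most edges of an unweighted graph a single cut reverses the inequality $B_e^2\ge\Theta(S)^{-1}/|\partial S|$ up to logarithms (Theorem 4.4).

**Higher-Order Harmonic Distances.** Black et al. ask whether the $k$-harmonic distance has properties like those of the biharmonic distance. We prove cut bounds for it (Theorems 5.1 and 5.2). For fixed $\theta\le1$, the worst case of the squared distance is bounded in $d$ for $1<k<2$, grows like $\log d$ for $k=2$, and grows like $d^{k-2}$ for $k>2$.

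### 1.2 Related work

**Biharmonic Distance.** Yi et al. (2018) use the biharmonic distance as an edge centrality, Wei et al. (2021) prove general bounds for it, and Zhou and Zhang (2026) minimize its total by adding edges. We know of no earlier improvement of Theorem 1.1.

**Resistance and Isoperimetry.** Benjamini and Kozma (2005), Lyons et al. (2008), Alev et al. (2018) and Peng et al. (2026) bound effective resistance by following the level sets of an electrical potential. Our proof of Theorem 3.1 follows their method. We combine it with the fact that $c$ edges of a simple graph span at least $\sqrt c$ vertices, an idea familiar from unit-capacity flows (Even and Tarjan, 1975). Schild (2019) removes the square from Cheeger's inequality in a different way from ours, using cuts in Schur complements.

**The Nash-Williams Inequality.** Nash-Williams (1959) bounded effective resistance from below using disjoint cuts. If cuts may share the resistance of an edge, the bound can be made exact for any *one* pair of vertices; see Amir et al. (2021, Section 3) and Biskup (2017, Proposition 14.7). Our packings use this known way of sharing. The new point in Theorem 4.2 is that one packing serves *all* pairs. Its proof eliminates vertices in random order, as in Kyng and Sachdeva (2016), and uses the resulting hitting probabilities, as in Schild et al. (2018).

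**Localization of Electrical Flows.** Theorem 4.3 relies on the following result, first proved with $O(\log^2n)$ by Schild et al. (2018). For an edge $e=\{s,t\}$, write $b_e=1_s-1_t$, with either orientation.

**Theorem 1.2** (Gurel-Gurevich, Nachmias and Sachdeva, 2026). *Let $G=(V,E,w)$ be a connected weighted graph with $n$ vertices. The $E\times E$ matrix with entries $M_{ea}=\sqrt{w_ew_a}\,|b_e^TL^+b_a|$ has spectral norm $O(\log n)$.*

### 1.3 Overview of the Paper

Section 2 fixes notation. Section 3 treats a single cut, Section 4 treats packings, and Section 5 treats the $k$-harmonic distance. The proofs are in Appendices A–C, and the tight examples are in Appendix D.

## 2 Background

Let $G=(V,E,w)$ be a connected simple graph with $n\ge2$ vertices, $m$ edges and positive weights. Its Laplacian is $L=\sum_ew_eb_eb_e^T$. It is ***unweighted*** if $w\equiv1$, and then $d$ denotes its maximum degree. Sums over pairs of vertices are over unordered pairs. We write $X\lesssim Y$ for $X=O(Y)$ with an absolute constant.

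Let $b_{st}=1_s-1_t$. The ***potential*** is $p_{st}=L^+b_{st}$, the ***electrical flow*** is $f_{st}(e)=w_eb_e^Tp_{st}$, and the ***effective resistance*** is $R_{st}=p_{st}(s)-p_{st}(t)$. The potential has mean zero, is largest at $s$ and smallest at $t$, and satisfies $\|p_{st}\|=B_{st}$. For an edge $e=\{s,t\}$ we also write $p_e$, $R_e$ and $B_e$. In an unweighted graph, $R_e\le1$ for edges and $R_{st}\ge1/d$ for all $s\ne t$.

We use two identities of Black et al. (2024, Theorem 4.1 and Corollary 4.3):
$$\sum_{\{s,t\}}f_{st}(e)^2=n\,w_e^2B_e^2,\qquad \sum_{\{s,t\}}R_{st}=n\sum_{e\in E}w_eB_e^2.\tag{1}$$

**Cuts.** A ***cut*** is a nonempty proper subset $S\subset V$. Put $\sigma(S)=|S|\,|V\setminus S|/n$. This is the squared norm of the centered indicator $\bar1_S=1_S-\frac{|S|}{n}\mathbf 1$. In an unweighted graph $\Theta(S)=|\partial S|/\sigma(S)$, and we write $\Theta(G)=\min_S\Theta(S)$. Cheeger's inequality (Mohar, 1989) gives $\lambda_2\ge\Theta(G)^2/(8d)$ for the least positive eigenvalue of $L$.

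The ***sweep cuts*** of a function $g:V\to\mathbb R$ are the cuts $S_\tau=\{v:g(v)>\tau\}$ with $\min g\le\tau<\max g$. A sweep cut of $p_{st}$ contains $s$ but not $t$, and current crosses it in one direction only. Therefore
$$\sum_{e\in\partial S_\tau}|f_{st}(e)|=1.\tag{2}$$

## 3 Biharmonic Distance and a Single Cut

The proof of Theorem 1.1(2) applies Cheeger's inequality to $p_e$. We use the same sweep cuts, but analyze them through the conservation law (2).

**Theorem 3.1.** *Let $G$ be unweighted and let $s\ne t$. Let $S$ be the sparsest sweep cut of $p_{st}$, and let $\theta=\Theta(S)$. Then $s\in S$, $t\notin S$, and*
$$B_{st}^2\lesssim\theta^{-2}+\theta^{-3}\ln(1+d\theta R_{st}).$$
*In particular,*
$$B_{st}^2\lesssim\begin{cases}\theta^{-2}+\theta^{-3}\ln(1+d\theta)&\text{if }\{s,t\}\in E,\\ \theta^{-2}+\theta^{-3}\ln(1+d)&\text{for every pair.}\end{cases}$$

**Comparison with the Earlier Bound.** Since $\ln(1+x)\le x$ and $dR_{st}\ge1$, the theorem implies $B_{st}^2\lesssim dR_{st}\theta^{-2}$. This is Theorem E.3 of Black et al., and it contains Theorem 1.1(2). To guarantee a cut with $\Theta(S)\le1$ through an edge, the earlier bound needs $B_e^2$ to be of order $d$. Theorem 3.1 needs only order $\log d$.

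The improvement requires a simple graph. Take a path of length $q$, replace each edge by $q$ parallel edges, and join the two ends by an edge $e$. This multigraph has $\Theta(G)\ge1$ and $B_e^2=\Omega(q)$.

Both special cases of Theorem 3.1 are optimal up to constants.

**Theorem 3.2.** *Let $d\ge1$ and $\theta\le d$ be powers of two, where $\theta$ may have a negative exponent. Among unweighted graphs with maximum degree $O(d)$ and $\Theta(G)=\Omega(\theta)$:*

1. *one has an edge with $B_e^2=\Omega(\theta^{-2}+\theta^{-3}\ln(1+d\theta))$;*
2. *one has a pair with $B_{st}^2=\Omega(\theta^{-2}+\theta^{-3}\ln(1+d))$.*

Theorem 3.1 is proved in Appendix A and Theorem 3.2 in Appendix D.

## 4 Biharmonic Distance and Packings of Cuts

In the bounded-degree examples of Theorem 3.2, $B_e^2$ has order $\theta^{-2}$ because about $\theta^{-1}$ cuts of ratio about $\theta$ lie in series. This suggests adding up the contributions of many cuts.

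View each edge $e$ as a wire of resistance $1/w_e$ that may be divided into consecutive pieces. A ***packing*** $\mathcal P$ is a finite family of cuts $S_i$, with repetitions allowed, together with functions $r_i:\partial S_i\to(0,\infty)$ such that
$$\sum_{i:\,e\in\partial S_i}r_i(e)\le\frac1{w_e}\qquad\text{for all }e\in E.$$
The ***capacity*** and ***ratio*** of a member, and the ***value*** of the packing, are
$$c_i=\sum_{e\in\partial S_i}\frac1{r_i(e)},\qquad\Theta_i=\frac{c_i}{\sigma(S_i)},\qquad\operatorname{val}(\mathcal P)=\sum_i\Theta_i^{-1}.$$
For example, edge-disjoint cuts in an unweighted graph form a packing with $r_i\equiv1$ and $\Theta_i=\Theta(S_i)$. The argument of Black et al. for Theorem 1.1(1) extends directly to packings.

**Lemma 4.1.** *Let $\mathcal P$ be a packing in a weighted graph, and let $F=\bigcup_i\partial S_i$. Then*
$$\operatorname{val}(\mathcal P)\le\sum_{e\in F}w_eB_e^2.$$

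### 4.1 Converses with the Same Exponent

Our first converse concerns the sum over all edges.

**Theorem 4.2.** *Every weighted graph has a packing $\mathcal P$ such that, simultaneously for all $s\ne t$,*
$$\sum_{i:\,S_i\text{ separates }s,t}\frac1{c_i}\ \ge\ \frac{R_{st}}{2\ln n}.$$
*For this packing,*
$$\operatorname{val}(\mathcal P)\ \le\ \sum_{e\in E}w_eB_e^2\ \le\ 2\ln n\cdot\operatorname{val}(\mathcal P).$$

Our second converse gives every edge its own cuts, and all of these cuts fit into the graph at once.

**Theorem 4.3.** *Every weighted graph has a packing that is partitioned into families $\mathcal P_e$, one for each $e\in E$, with the following properties. Each cut in $\mathcal P_e$ is a sweep cut of $p_e$, and so is crossed by $e$. Moreover,*
$$w_eB_e^2\ \lesssim\ \log^2n\cdot\operatorname{val}(\mathcal P_e)\qquad\text{for every }e\in E.$$

### 4.2 Application: A Single Cut for Most Edges

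For an edge of an unweighted graph, define
$$\Gamma_e=\max_{S:\,e\in\partial S}\frac{\Theta(S)^{-1}}{|\partial S|}.$$
Theorem 1.1(1) gives $\max_e\Gamma_e\le\max_eB_e^2$. On average, the inequality can be reversed.

**Theorem 4.4.** *Let $G$ be unweighted. Then:*

1. $\frac1m\sum_eB_e^2\le2\ln n\cdot\max_e\Gamma_e$;
2. $\frac1m\sum_eB_e^2/\Gamma_e\lesssim\log^2n$;
3. $\frac1m\sum_eB_e^2/\Gamma_e\le\frac{nd}{m}(1+\ln n)$.

By Markov's inequality, all but $\varepsilon m$ edges $e$ therefore cross a cut $S$ with
$$B_e^2\lesssim\frac{\log^2n}{\varepsilon}\cdot\frac{\Theta(S)^{-1}}{|\partial S|}.$$
In a regular graph one logarithm suffices. Theorem 3.2 and its proof show that some exceptional edges must be allowed.

The two-dimensional torus shows that the order $\log n$ is necessary in Theorem 4.2 and in parts 1 and 3 of Theorem 4.4 (Appendix D.3). The proofs for this section are in Appendix B.

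## 5 *k*-Harmonic Distance

Black et al. define the ***k-harmonic distance*** as $H^{(k)}_{st}=\sqrt{b_{st}^T(L^+)^kb_{st}}$. For $k\ge2$, a sparse cut forces large distances on its edges.

**Theorem 5.1.** *Let $G$ be unweighted and let $k\ge2$. Every cut $S$ satisfies $\sum_{e\in\partial S}(H_e^{(k)})^2\ge\Theta(S)^{1-k}$.*

In the other direction, the behavior differs on the two sides of $k=2$.

**Theorem 5.2.** *Let $e$ be an edge of an unweighted graph. Let $0<\theta\le1$ and $\beta=\theta^{-2}\min\{d,\theta^{-1}\}$.*

1. *If $1<k<2$ and every sweep cut $S$ of $p_e$ has $\Theta(S)\ge\theta$, then $(H_e^{(k)})^2=O_k(\beta^{k-1})$.*
2. *If $k>2$ and $\Theta(G)\ge\theta$, then $(H_e^{(k)})^2=O_k\big(\beta\,(d/\theta^2)^{k-2}\big)$.*

*Both bounds are attained in the sense of Theorem 3.2, up to factors depending only on $k$.*

Part 2 assumes that all cuts expand, so the sparse cut given by its contrapositive need not be crossed by $e$. The inequalities are proved in Appendix C and their tightness in Appendix D.2.

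## 6 Conclusion

We determined, up to constants, how large the biharmonic distance can be given the maximum degree and the sparsest separating cut. We also showed that packings of cuts recover the exponent $-1$ of the known lower bound.

One logarithmic gap remains. The best factor in Theorem 4.3, and in Theorem 4.4(2) for irregular graphs, lies between $\log n$ and $\log^2n$, and we have not determined it. The optimal bound for $k>2$ in terms of only those cuts that separate the endpoints of the edge is also open.

## References

- V. L. Alev, N. Anari, L. C. Lau and S. Oveis Gharan. Graph clustering using effective resistance. *ITCS*, 2018.
- G. Amir, O. Angel and B. Virág. Amenability of quadratic automaton groups. arXiv:2111.15206, 2021.
- I. Benjamini and G. Kozma. A resistance bound via an isoperimetric inequality. *Combinatorica* 25, 2005.
- M. Biskup. Extrema of the two-dimensional discrete Gaussian free field. arXiv:1712.09972, 2017.
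- M. Black, L. Lin, W.-K. Wong and A. Nayyeri. Biharmonic distance of graphs and its higher-order variants: theoretical properties with applications to centrality and clustering. *ICML*, 2024. arXiv:2406.07574.
- S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM J. Comput.* 4, 1975.
- O. Gurel-Gurevich, A. Nachmias and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.
- R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.
- Y. Lipman, R. Rustamov and T. Funkhouser. Biharmonic distance. *ACM Trans. Graph.* 29, 2010.
- R. Lyons, B. Morris and O. Schramm. Ends in uniform spanning forests. *Electron. J. Probab.* 13, 2008.
- B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B* 47, 1989.
- C. St. J. A. Nash-Williams. Random walk and electric currents in networks. *Proc. Cambridge Philos. Soc.* 55, 1959.
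- R. Peng, S. Sachdeva, P. Zhang and Y. Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239, 2026.
- A. Schild. A Schur complement Cheeger inequality. *ITCS*, 2019.
- A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. *SODA*, 2018.
- Y. Wei, R.-H. Li and W. Yang. Biharmonic distance of graphs. arXiv:2110.02656, 2021.
- Y. Yi, L. Shan, H. Li and Z. Zhang. Biharmonic distance related centrality for edges in weighted networks. *IJCAI*, 2018.
- X. Zhou and Z. Zhang. Minimizing total biharmonic distance in large graphs via link recommendation. arXiv:2606.17703, 2026.

## A Proofs from Section 3

Here and in Appendix C, $N$ ranges over $1,2,4,\dots$. We split the potential according to the sizes of its sweep cuts.

**Lemma A.1.** *Let $G$ be unweighted, and suppose every sweep cut $S$ of $p=p_{st}$ has $\Theta(S)\ge\theta>0$. There are functions $g_N$ and numbers $\Delta_N\ge0$, all but finitely many zero, such that:*

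1. *$p-\sum_Ng_N$ is constant, and $\sum_N\Delta_N=R_{st}$;*
2. *$g_N$ has at most $4N$ nonzero entries, $\|g_N\|_\infty\le\Delta_N$, and $g_N^TLg_N\le\Delta_N$;*
3. *$\Delta_N\le2N$, and*
$$\Delta_N\lesssim\frac1{\theta N}+\min\Big\{\frac1{\theta^{3/2}N^{1/2}},\ \frac d{\theta^2N}\Big\}.\tag{3}$$

*Proof.* Let $S_\tau=\{p>\tau\}$, and define
$$I_N^+=\{\tau:\ N\le|S_\tau|<2N,\ |S_\tau|\le n/2\},$$
$$I_N^-=\{\tau:\ N\le n-|S_\tau|<2N,\ |S_\tau|>n/2\}.$$
These intervals partition $[p(t),p(s))$. Put $\Delta_N=|I_N^+|+|I_N^-|$ and
$$g_N=\int_{I_N^+}1_{S_\tau}\,d\tau-\int_{I_N^-}1_{V\setminus S_\tau}\,d\tau.$$
Item 1 follows from $p-p(t)=\int_{p(t)}^{p(s)}1_{S_\tau}\,d\tau$.

The sets in each integral are nested and have fewer than $2N$ elements. This gives the bound on the support, and $\|g_N\|_\infty\le\Delta_N$ is immediate. If $p(u)\ge p(v)$, then $g_N(u)-g_N(v)$ is the length of $(I_N^+\cup I_N^-)\cap[p(v),p(u))$, so it lies between $0$ and $p(u)-p(v)$. Hence
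$$g_N^TLg_N\le g_N^TLp=g_N(s)-g_N(t)=\Delta_N.$$

For item 3, let $I$ be $I_N^+$ or $I_N^-$. Fewer than $N$ vertices have potential in the interior of $I$. By (2), consecutive distinct values of $p$ differ by at most $1$. Thus $|I|\le N$.

Put $c=\theta N/2$. For $\tau\in I$ we have $\sigma(S_\tau)\ge N/2$, so $|\partial S_\tau|\ge c$. Consider a window $(\tau-2/c,\tau+2/c)\subseteq I$. By (2), at most $c/2$ edges of $\partial S_\tau$ have potential drop at least $2/c$. So at least $c/2$ edges have the potentials of both endpoints in the window.

A set of $q$ vertices in a simple graph spans at most $\min\{q^2,qd\}/2$ edges. The window therefore contains the potentials of at least $\max\{\sqrt c,\,c/d\}$ vertices. Since $I$ contains $\lfloor c|I|/4\rfloor$ disjoint windows,
$$|I|\le\frac4c\Big(1+N\min\Big\{\frac1{\sqrt c},\frac dc\Big\}\Big).$$
Substituting $c=\theta N/2$ gives (3). ∎

**Proof of Theorem 3.1.** Write $R=R_{st}$ and $a_i=2^{i/2}\Delta_{2^i}$. As $p_{st}$ has mean zero, adding a constant cannot decrease its norm. Items 1 and 2 of Lemma A.1 give
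$$B_{st}^2\le\Big\|\sum_Ng_N\Big\|^2\le4\sum_{N,N'}\min\{N,N'\}\Delta_N\Delta_{N'}=4\sum_{i,j}2^{-|i-j|/2}a_ia_j\lesssim\sum_NN\Delta_N^2.$$
The last step uses $2a_ia_j\le a_i^2+a_j^2$.

Set $N_0=\theta^{-3}R^{-2}$ and $N_1=d^2/\theta$. Combining (3) with $\Delta_N\le R$ gives
$$N\Delta_N^2\lesssim\frac1{\theta^2N}+\theta^{-3}\min\Big\{\frac N{N_0},\,1,\,\frac{N_1}N\Big\}.$$
The first terms sum to $2\theta^{-2}$. To sum the minima, put $x=\sqrt{N_1/N_0}=d\theta R$.

- If $x\ge1$, at most $1+2\log_2x$ values of $N$ lie in $[N_0,N_1]$, and the other values contribute at most $4$ in total.
- If $x<1$, splitting at $\sqrt{N_0N_1}$ gives two geometric series with total at most $4x$.

In both cases the sum is $O(\ln(1+x))$. This proves the main bound, and the bound for edges follows from $R\le1$.

For general pairs, item 3 gives
$$R=\sum_N\Delta_N\lesssim\sum_{N\le1/\theta}N+\sum_{N>1/\theta}\Big(\frac1{\theta N}+\frac1{\theta^{3/2}N^{1/2}}\Big)\lesssim\frac1\theta.$$
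Hence $x\lesssim d$. ∎

## B Proofs from Section 4

**Proof of Lemma 4.1.** If $S_i$ separates $s$ and $t$, then a net unit of current crosses it. By Cauchy–Schwarz,
$$1\le\Big(\sum_{e\in\partial S_i}|f_{st}(e)|\Big)^2\le c_i\sum_{e\in\partial S_i}r_i(e)f_{st}(e)^2.$$
Summing over the $n\sigma(S_i)$ separated pairs and applying (1) gives
$$\Theta_i^{-1}\le\sum_{e\in\partial S_i}r_i(e)\,w_e^2B_e^2.$$
Now sum over $i$ and use $\sum_ir_i(e)\le1/w_e$. ∎

**Proof of Theorem 4.2.** Fix an ordering $u_1,\dots,u_n$ of $V$. For $2\le i\le n$, let $h_i$ be the function that equals $1$ at $u_i$, equals $0$ at $u_1,\dots,u_{i-1}$, and satisfies $(Lh_i)(v)=0$ at every other vertex. By the maximum principle, $0\le h_i\le1$. Put
$$\mathcal E_i=h_i^TLh_i=(Lh_i)(u_i)>0.$$

*Two properties of these functions.* If $i<j$, then $h_j$ vanishes on the support of $Lh_i$. So $h_2,\dots,h_n$ form an orthogonal basis of the functions modulo constants, under the inner product $g^TLh$. Parseval's identity for $p_{st}$ reads
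$$R_{st}=\sum_{i=2}^n\frac{(h_i(s)-h_i(t))^2}{\mathcal E_i}.\tag{4}$$
Next, fix the set $\{u_1,\dots,u_i\}$. The $i$ choices of its last element give $i$ functions $h_i$. Their sum equals $1$ on this set and is harmonic elsewhere, so it is identically $1$. Therefore, for every vertex $v$,
$$\sum_{\text{orderings}}\ \sum_{i=2}^nh_i(v)=n!\sum_{i=2}^n\frac1i\le n!\ln n.\tag{5}$$

*The packing.* Let $K=2\,n!\ln n$. We include one member for each ordering, each $i\ge2$, and each sweep cut $S$ of $h=h_i$. Let $\eta_S$ be the integral of $2\tau$ over those $\tau$ for which $\{h>\tau\}=S$. For any two vertices $u,v$,
$$\sum_{S\text{ separates }u,v}\eta_S=|h(u)^2-h(v)^2|.\tag{6}$$
For $e=\{u,v\}\in\partial S$, assign
$$r_S(e)=\frac{\eta_S}{K\,w_e\,|h(u)-h(v)|}.$$
By (6), the sweep cuts of $h$ use resistance at most $(h(u)+h(v))/(Kw_e)$ on $e$. By (5), the total over all orderings and all $i$ is at most $1/w_e$. So this family is a packing.

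*Its capacities.* A sweep cut $S$ of $h_i$ contains $u_i$ and none of $u_1,\dots,u_{i-1}$. Hence
$$\sum_{e=\{u,v\}\in\partial S}w_e|h_i(u)-h_i(v)|=1_S^TLh_i=\mathcal E_i,$$
and the capacity of $S$ is $K\mathcal E_i/\eta_S$. By (6), the inverse capacities of those sweep cuts of $h_i$ that separate $s$ and $t$ sum to
$$\frac{|h_i(s)^2-h_i(t)^2|}{K\mathcal E_i}\ge\frac{(h_i(s)-h_i(t))^2}{K\mathcal E_i},$$
where we used $h_i\ge0$. By (4), summing over $i$ and over all orderings gives at least $n!\,R_{st}/K=R_{st}/(2\ln n)$.

Finally, sum this inequality over all pairs. A cut $S$ separates $n\sigma(S)$ pairs, so the left side becomes $n\operatorname{val}(\mathcal P)$. By (1), the right side becomes $n\sum_ew_eB_e^2/(2\ln n)$. Lemma 4.1 gives the remaining inequality. ∎

**Proof of Theorem 4.3.** Let $M$ be the matrix of Theorem 1.2, and let $\Lambda=\|M\|$. The matrix is symmetric and nonnegative. Taking a Perron vector on each irreducible block gives a strictly positive vector $y$ with $My\le\Lambda y$ entrywise. Put $z_a=\sqrt{w_a}\,y_a$ and $z(\partial S)=\sum_{a\in\partial S}z_a$. Then
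$$\sum_{a\in E}z_a\,|b_e^TL^+b_a|\le\frac{\Lambda z_e}{w_e}\qquad\text{for every }e\in E.\tag{7}$$

For a sweep cut $S$ of $p_e$, let $\delta_{e,S}$ be the length of the interval of $\tau$ for which $\{p_e>\tau\}=S$. Then
$$p_e=\sum_S\delta_{e,S}\,\bar1_S,\qquad\sum_{S:\,a\in\partial S}\delta_{e,S}=|b_e^TL^+b_a|.\tag{8}$$
Let $\mathcal P_e$ consist of these sweep cuts, with resistances
$$r_{e,S}(a)=\frac{z_e\,\delta_{e,S}}{\Lambda z_a}\qquad(a\in\partial S).$$
By (8), and by (7) applied at $a$, the total resistance used on an edge $a$ is
$$\frac1{\Lambda z_a}\sum_ez_e\,|b_e^TL^+b_a|\le\frac1{w_a}.$$
So the families together form a packing.

The member indexed by $(e,S)$ has capacity $\Lambda z(\partial S)/(z_e\delta_{e,S})$. By Cauchy–Schwarz,
$$\operatorname{val}(\mathcal P_e)=\frac{z_e}\Lambda\sum_S\frac{\delta_{e,S}\,\sigma(S)}{z(\partial S)}\ \ge\ \frac{z_e}\Lambda\cdot\frac{\big(\sum_S\delta_{e,S}\sqrt{\sigma(S)}\big)^2}{\sum_S\delta_{e,S}\,z(\partial S)}.$$
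In the last fraction, the numerator is at least $B_e^2$ by (8) and the triangle inequality. The denominator is at most $\Lambda z_e/w_e$ by (8) and (7). Thus $\operatorname{val}(\mathcal P_e)\ge w_eB_e^2/\Lambda^2$, and Theorem 1.2 completes the proof. ∎

**Proof of Theorem 4.4.** For a member of a packing, let $\rho_i=\sum_{a\in\partial S_i}r_i(a)$. In an unweighted graph, $\sum_i\rho_i\le m$. Cauchy–Schwarz gives $c_i\rho_i\ge|\partial S_i|^2$, so
$$\Theta_i^{-1}\le\rho_i\,\frac{\sigma(S_i)}{|\partial S_i|^2}\le\rho_i\,\Gamma_e\qquad\text{for every }e\in\partial S_i.\tag{9}$$
Hence every packing has value at most $m\max_e\Gamma_e$, and part 1 follows from Theorem 4.2. For the packing of Theorem 4.3, (9) gives $\sum_e\operatorname{val}(\mathcal P_e)/\Gamma_e\le m$. This proves part 2.

For part 3, fix a pair $s,t$. Let $f=f_{st}$, and let $S_\tau$ be the sweep cuts of $p_{st}$. An edge $e$ lies in $\partial S_\tau$ for an interval of $\tau$ of length $|f(e)|$. Therefore
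$$\sum_e\frac{f(e)^2}{\Gamma_e}=\int\sum_{e\in\partial S_\tau}\frac{|f(e)|}{\Gamma_e}\,d\tau\le\int\frac{|\partial S_\tau|^2}{\sigma(S_\tau)}\,d\tau\le\int\frac1{\sigma(S_\tau)}\sum_{e\in\partial S_\tau}\frac1{|f(e)|}\,d\tau.$$
Both inequalities use (2): the first with the definition of $\Gamma_e$, and the second with Cauchy–Schwarz.

Number the vertices $1,\dots,n$ by nonincreasing potential. If $i<j$ and $\{i,j\}\in\partial S_\tau$, then
$$\frac1{\sigma(S_\tau)}=\frac1{|S_\tau|}+\frac1{n-|S_\tau|}\le\frac1i+\frac1{n-j+1}.$$
So this edge contributes at most $\frac1i+\frac1{n-j+1}$ to the last integral. Summing over the edges gives
$$\sum_e\frac{f_{st}(e)^2}{\Gamma_e}\le2d(1+\ln n).$$
Summing over the $\binom n2$ pairs and applying (1) gives $\sum_eB_e^2/\Gamma_e\le nd(1+\ln n)$. ∎

## C Proofs from Section 5

**Proof of Theorem 5.1.** Let $x=\bar1_S$. Then $\|x\|^2=\sigma(S)$, $x^TLx=|\partial S|$, and $Lx=\sum_{e\in\partial S}\pm b_e$. Apply Cauchy–Schwarz, and then Jensen's inequality for the convex function $\lambda^{2-k}$ in an eigenbasis of $L$:
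$$|\partial S|\sum_{e\in\partial S}(H_e^{(k)})^2\ge\|(L^+)^{k/2}Lx\|^2=x^T(L^+)^{k-2}x\ge\sigma(S)\,\Theta(S)^{2-k}.$$
Divide by $|\partial S|$. ∎

**Proof of Theorem 5.2, upper bounds.** Since $\theta\le1$, inequality (3) simplifies to
$$\Delta_N\lesssim\min\{\theta^{-3/2}N^{-1/2},\ d\theta^{-2}N^{-1}\}.\tag{10}$$

*Part 1.* Apply Lemma A.1 to $p_e$. We have $\Delta_N\le R_e\le1$, so $\Delta_N\le\sqrt{\Delta_N}$. With (10), this gives $\Delta_N\lesssim\min\{1,\sqrt{\beta/N}\}$. Hölder's inequality in an eigenbasis of $L$ gives
$$g_N^TL^{2-k}g_N\le(g_N^TLg_N)^{2-k}\,\|g_N\|^{2(k-1)}\le(4N)^{k-1}\Delta_N^k.$$
The matrix $L^{1-k/2}$ annihilates constants, so
$$H_e^{(k)}=\|L^{1-k/2}p_e\|\le\sum_N\|L^{1-k/2}g_N\|\lesssim\sum_NN^{(k-1)/2}\min\{1,(\beta/N)^{k/4}\}.$$
Since $0<(k-1)/2<k/4$, the terms decay geometrically on both sides of $N=\beta$. The sum is $O_k(\beta^{(k-1)/2})$.

*Part 2.* For $\lambda>0$, let $P=P_\lambda$ be the orthogonal projection onto the span of the eigenvectors of $L$ with eigenvalues in $(0,\lambda]$. Put $\gamma=\max_{u\ne v}\|Pb_{uv}\|$. Since $P1_u=\frac1n\sum_vPb_{uv}$, every function $g$ satisfies $\|Pg\|\le\gamma\|g\|_1$.

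Apply Lemma A.1 to a pair $u,v$ attaining $\gamma$, so that $b_{uv}=\sum_NLg_N$. Each term obeys two bounds:
$$\|PLg_N\|\le\lambda\|Pg_N\|\le4\lambda\gamma N\Delta_N,\qquad\|PLg_N\|\le\sqrt{\lambda\,g_N^TLg_N}\le\sqrt{\lambda\Delta_N}.$$
For any real $T>0$, use the first bound when $N\le T$ and the second when $N>T$. By (10), there is an absolute constant $C$ such that
$$\gamma\le C\lambda\gamma\,\theta^{-3/2}T^{1/2}+C\lambda^{1/2}\theta^{-3/4}T^{-1/4}.$$
Choosing $T^{1/2}=\theta^{3/2}/(2C\lambda)$ yields $\gamma\lesssim\lambda\theta^{-3/2}$.

We also have $\|Pb_e\|^2\le\lambda R_e\le\lambda$. Hence $\|P_\lambda b_e\|^2\lesssim\min\{\lambda,\lambda^2\theta^{-3}\}$, and
$$(H_e^{(k)})^2=k\int_{\lambda_2}^\infty\lambda^{-k-1}\|P_\lambda b_e\|^2\,d\lambda=O_k\big(\min\{\lambda_2^{1-k},\ \theta^{-3}\lambda_2^{2-k}\}\big).$$
Cheeger's inequality $\lambda_2\ge\theta^2/(8d)$ gives the claimed bound. ∎

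## D Tight Examples

### D.1 Proof of Theorem 3.2

We use two observations.

- If one unit can be routed between every pair of vertices with total load $O(n/\theta)$ on each edge, then $\Theta(G)=\Omega(\theta)$. This is because $|S|\,|V\setminus S|$ units must cross each cut $S$.
- If nonadjacent vertices $s,t$ have resistance $R'$, then adding the edge $\{s,t\}$ divides $p_{st}$ by $1+R'$. It does not decrease the ratio of any cut.

**Layered graphs.** Let $a_0$ be a power of two with $\max\{1,\theta\}\le a_0\le d$. The left half of the graph begins with the layer $\{s\}$. For $a=a_0,2a_0,\dots,d$ in turn, it continues with a block of $a/\theta$ layers of $a$ vertices each. The right half is the mirror image and ends with $\{t\}$. Consecutive layers, including the two middle ones, are joined by complete bipartite graphs. All degrees are at most $2d$.

Route pairs in different layers through uniformly random vertices of the intermediate layers. By symmetry, all edges in a gap between two layers carry the same load. An edge at $s$ carries at most $n/a_0\le n/\theta$. The gap after a left layer in block $a$ has $O(a^2/\theta)$ vertices to its left and at least $a^2$ edges, so each of these edges carries $O(n/\theta)$. The right half is symmetric.

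Route pairs in the same layer through a uniformly random vertex of the next layer in the direction of the opposite half. This adds at most $2=O(n/\theta)$ to any load. Thus $\Theta(G)=\Omega(\theta)$.

The potential $p_{st}$ is constant on layers and changes sign under the reflection. It drops by $1/a_0$ across the first gap. Across the gap after a left layer in block $a$, it drops by $1/a^2$ or $1/(2a^2)$, and across the middle gap it drops by $1/d^2$. Therefore
$$R'\le\frac2{a_0}+\frac4{a_0\theta}.\tag{11}$$
Also $p_{st}(s)\ge1/a_0$, and the $j$th layer from the end of the left block $a$ has potential at least $j/(2a^2)$. That block contributes at least
$$a\sum_{j=1}^{a/\theta}\frac{j^2}{4a^4}\ge\frac1{12\theta^3}$$
to $B_{st}^2$. Hence
$$B_{st}^2\ge a_0^{-2}+\tfrac1{12}\theta^{-3}\log_2(2d/a_0).\tag{12}$$

For part 2, take $a_0=\max\{1,\theta\}$. For part 1 with $d\theta\ge1$, take $a_0=\max\{\theta^{-1},\theta\}$ and add the edge $\{s,t\}$. By (11), $R'\le6$ in this case, so adding the edge loses only a constant factor.

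When $\theta\le1$, both claims follow directly from (12). When $\theta>1$, they follow from (12) and
$$\ln(1+d)\le\ln(1+d\theta)\le\ln(2d/\theta)+2\theta.$$

**Thickened grids.** It remains to prove part 1 when $d\theta<1$. Let $q=1/(d\theta)$ and $\ell=d/\theta$, so that $\ell\ge q\ge2$. In the $\ell\times q$ grid, replace each vertex by a cell of $d$ vertices and each edge by $K_{d,d}$. The first coordinate divides the graph into $\ell$ layers of $1/\theta$ vertices.

Attach a complete binary tree with root $s$ whose leaves are the first layer. Attach another with root $t$ whose leaves are the last layer. All degrees are $O(d)$.

Route between two different cells along a grid path that changes the first coordinate and then the second, using uniformly random vertices in the intermediate cells. Each grid edge is used by at most $q\ell^2$ pairs of cells. Each such pair spreads $d^2$ units evenly over $d^2$ edges, so the load is at most $q\ell^2\le n/\theta$.

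Pairs within a cell, routed through a uniformly random vertex of an adjacent cell, add at most $2$. There are at most $2n/\theta$ pairs involving a non-leaf tree vertex, and we route them arbitrarily. Thus $\Theta(G)=\Omega(\theta)$.

The function that is constant on tree levels and layers, and sends one unit of current evenly across each gap, satisfies $Lp=b_{st}$. So it is $p_{st}$ up to a constant. It drops by less than $1$ across each tree and by $1/\ell$ between consecutive layers. Hence $R'\le3$ and
$$B_{st}^2\ge\frac1\theta\sum_{i=1}^\ell\Big(\frac{i-(\ell+1)/2}{\ell}\Big)^2=\frac{\ell^2-1}{12\,\ell\,\theta}\ge\frac d{16\,\theta^2}.$$
Adding $e=\{s,t\}$ gives $B_e^2=\Omega(d\theta^{-2})$. This suffices, because $\theta^{-2}+\theta^{-3}\ln(1+d\theta)\le2d\theta^{-2}$. ∎

### D.2 Tightness of Theorem 5.2

For $1<k<2$, use the graph of Theorem 3.2(1) with $\min\{d,\theta^{-1}\}$ in place of $d$. It has $B_e^2=\Omega(\beta)$, and Cheeger's inequality gives $\lambda_2=\Omega(1/\beta)$. Therefore
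$$(H_e^{(k)})^2=p_e^TL^{2-k}p_e\ge\lambda_2^{2-k}B_e^2=\Omega(\beta^{k-1}).$$

For $k>2$, Hölder's inequality in an eigenbasis gives
$$(H_e^{(k)})^2\ge B_e^2\,(B_e^2/R_e)^{k-2}.$$
If $d\theta<1$, the thickened grid has $B_e^2=\Omega(d\theta^{-2})$ and $R_e\le1$. If $d\theta\ge1$, take the layered graph with $a_0=d$ and add $e=\{s,t\}$. By (11) and (12), it has $R_e\le6/(d\theta)$ and $B_e^2=\Omega(\theta^{-3})$. In both cases $B_e^2=\Omega(\beta)$ and $B_e^2/R_e=\Omega(d/\theta^2)$, as required. ∎

### D.3 The Logarithm in Section 4

Let $G$ be the $q\times q$ torus with $q\ge3$, so $n=q^2$ and $m=2n$. We claim that $\sigma(S)\le|\partial S|^2$ for every cut $S$. This is clear if $|\partial S|\ge q$.

Otherwise, call a row or column *mixed* if it meets both sides of the cut. At most $|\partial S|<q$ lines are mixed, so some row and some column are unmixed. Every row meets every column, so all unmixed lines lie on the same side. The other side is then contained in the intersections of mixed rows with mixed columns. It has at most $|\partial S|^2$ vertices, which proves the claim.

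Thus $\Gamma_e\le1$ for every edge, and by (9) every packing has value at most $m$. On the other hand, the eigenvalues of $L$ are
$$4\sin^2(\pi i/q)+4\sin^2(\pi j/q)\le\frac{4\pi^2(i^2+j^2)}n,\qquad0\le i,j<q.$$
Hence
$$\sum_eB_e^2=\operatorname{tr}L^+\ge\frac n{4\pi^2}\sum_{\substack{0\le i,j<q\\(i,j)\ne(0,0)}}\frac1{i^2+j^2}=\Omega(m\log n).$$
A factor $\Omega(\log n)$ is therefore necessary in Theorems 4.2, 4.3 and 4.4. ∎
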